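# A Homophily Threshold for Representation Learning in Infinite-Width Graph Convolutional Networks on Markov Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide graph convolutional network can be modelled with a fixed kernel (the neural network Gaussian process, NNGP) or with learned kernels (the deep kernel machine, DKM). Experiments suggest that learning the kernels matters mainly on heterophilous graphs. We compute how much it matters in a long-range node classification task, under squared error and as the depth grows. There are $q$ classes, following a symmetric Markov chain with edge homophily $h\in(0,1)$ on a $D$-ary tree. Only the $N$ leaves have features. These are words from a vocabulary of polynomial size, at least $N^3$, whose division into classes is unknown.

We identify the smallest risk that bounded fixed kernels can approach with polynomially many labels and at least inverse-polynomial ridge. The graph convolutional NNGP approaches this risk and cannot beat it at any ridge. It improves on the zero predictor exactly when $|qh-1|>(q-1)/\sqrt D$, the Kesten–Stigum condition. In contrast, a globally optimized DKM with a suitable output scale approaches the Bayes risk with polynomially many labels, at every $h$. For many classes and a range of degrees, the gain from representation learning falls from almost the whole label variance to exactly zero within a narrow window of homophily.

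## 1 Introduction

Infinite-width limits replace a neural network by an object that is easier to study. The usual Bayesian limit is the NNGP, whose kernel is determined before any label is seen. The DKM (Yang et al., 2023) is a different limit, in which the Gram matrix of each layer is fitted to the labels. A coefficient $\nu$ penalizes departures from the NNGP, which is recovered at $\nu=\infty$. Comparing the two therefore isolates the effect of representation learning.

Anson, Milsom and Aitchison (2025) made this comparison for graph convolutional networks. They observed clear gains from finite $\nu$ on heterophilous node classification tasks, and smaller gains on homophilous ones. Their analysis of the linear model shows that learned kernels align with the training labels, but it does not address test error.

Their observation raises three questions. Is the weakness under heterophily specific to the NNGP, or shared by other fixed kernels? Does the DKM objective provably remove it? At what level of homophily does the behaviour change?

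We answer all three in a model where the label of a node must be inferred from distant words of unknown meaning. In this model, a fixed kernel with polynomially many labels is no better than a bounded-degree polynomial in the hidden word classes. In the limit, such polynomials retain only normalized class counts over subtrees. Whether these counts are informative is decided by homophily. A DKM can instead learn the word classes and then run belief propagation.

Our contributions, all for the task of Section 4, are the following.

- We show that no bounded fixed kernel with polynomially many labels and at least inverse-polynomial ridge beats an explicit *census risk*. Strictly below the Kesten–Stigum threshold, even $\exp(N^c)$ labels do not help (Theorem 1(i)).
- We show that the graph convolutional NNGP approaches the census risk (Theorem 1(ii)).
- We show that near-maximizers of the nonlinear DKM objective approach the Bayes risk with polynomially many labels, for every $\nu\in(0,\infty)$ and a suitable output scale (Theorem 1(iii)).
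- We give ranges of homophily in which the resulting gain is zero, positive, or nearly maximal (Corollary 3).

## 2 Related Work

Niu et al. (2023) studied graph convolutional NNGPs, and Ma et al. (2022) showed that heterophily need not prevent graph convolutions from working. Baranwal (2026) proved that the Kesten–Stigum ratio governs the value of depth for a fixed message-passing classifier. Garnier-Brun et al. (2026) gave a replica theory for linear classifiers on binary broadcast trees. These works do not separate fixed from learned kernels.

The closest results concern low-degree polynomials on trees. Koehler and Mossel (2022) proved an $\exp(N^c)$ sample lower bound for the Gaussian kernel, for chains whose second eigenvalue is zero. They asked whether kernel regression fails everywhere below the Kesten–Stigum threshold. Huang and Mossel (2025) proved that polynomials of degree $N^c$ fail strictly below it. We use their theorem for our stretched-exponential bound only. Our inputs differ from theirs, since the leaf classes are hidden behind words. This lets us treat arbitrary bounded kernels, and we determine the limiting risk at and above the threshold as well.

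Separations between kernels and feature learning are known in other settings (Daniely and Malach, 2020; Damian et al., 2022), as is the principle that kernels act like low-degree polynomials in high dimension (Ghorbani et al., 2021). Our second-moment bound belongs to this tradition. Laurent et al. (2023) used hidden word categories to defeat fixed feature maps. Mei (2024) and Ren et al. (2026) gave learning guarantees for finite networks on tree-generated data.

## 3 Background

### 3.1 Graph Convolutional NNGPs and DKMs

Let $\hat A$ be the symmetrically normalized adjacency matrix with self-loops (Kipf and Welling, 2017). For node features $X$ in $\mathbb R^d$, let $G^0=XX^T/d$. The ReLU kernel map (Cho and Saul, 2009) is

$$K(G)_{uv}=\sqrt{G_{uu}G_{vv}}\;\kappa\Big(\frac{G_{uv}}{\sqrt{G_{uu}G_{vv}}}\Big),\qquad \kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},$$

with value zero if either diagonal entry vanishes. The DKM objective of Anson et al. (2025), with Gaussian likelihood, is

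$$\mathcal L=\sum_{j=1}^q\log\mathcal N\big(Y_j;0,\alpha K(G^L)_{\rm lab}+I\big)-\nu\sum_{\ell=1}^L \mathrm{KL}_\ell,\tag{1}$$

$$\mathrm{KL}_\ell=D_{\rm KL}\big(\mathcal N(0,G^\ell)\,\|\,\mathcal N(0,\hat AK(G^{\ell-1})\hat A^T)\big).$$

Here $Y_j$ is the $j$th column of labels, and "lab" selects the labelled nodes. We have set the noise variance to one and added an output scale $\alpha>0$. The term $\mathrm{KL}_\ell$ is finite exactly when its two covariances have the same range.

A *fitted DKM* is any measurable choice of Gram matrices on the training graph whose objective is within $1$ of the supremum. Test nodes are handled by the propagation rule of Anson et al., with all training nodes as inducing points. Writing $K=\hat AK(G^{\ell-1})\hat A^T$, with i for training nodes and t for test nodes, this rule is

$$G^\ell_{\rm ti}=K_{\rm ti}K_{\rm ii}^+G^\ell_{\rm ii},\qquad G^\ell_{\rm tt}=K_{\rm tt}-K_{\rm ti}K_{\rm ii}^+K_{\rm it}+K_{\rm ti}K_{\rm ii}^+G^\ell_{\rm ii}K_{\rm ii}^+K_{\rm it}.\tag{2}$$

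The prediction is the Gaussian process posterior mean. The NNGP sets $G^\ell=\hat AK(G^{\ell-1})\hat A^T$ at every layer.

### 3.2 Markov Trees

Fix $q\ge2$, $D\ge2$ and $h\in(0,1)$. Consider the infinite $D$-ary tree with root $o$, and let $V_r$ be its nodes at depth $r$. The root has a uniform class $\tau_o\in[q]$. Each child independently keeps its parent's class with probability $h$, and otherwise takes a uniformly chosen different class. Thus $h$ is the expected edge homophily.

Let $M$ be the transition matrix and $\mu>0$ its smallest entry. Put

$$\lambda=\frac{qh-1}{q-1},\qquad \theta=D\lambda^2,\qquad y_v=\sqrt{\tfrac q{q-1}}\Big(e_{\tau_v}-\tfrac1q\mathbf 1\Big).$$

Then $\|y_v\|=1$, and $\mathbb E[y_u\mid\tau_v]=\lambda y_v$ for each child $u\in\mathrm{ch}(v)$.

When $\theta>1$, the normalized census

$$Z_v^{(\ell)}=(D\lambda)^{-\ell}\sum_{u\ \ell\text{ levels below }v}y_u$$

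is a martingale in $\ell$ (Kesten and Stigum, 1966). Its $\ell$th increment has mean squared norm $(1-\lambda^2)\theta^{-\ell}$. It therefore has an $L^2$ limit $Z_v$, and

$$\mathbb E[Z_v\mid\tau_v]=y_v,\qquad \mathbb E\|Z_v\|^2=\frac{\theta-\lambda^2}{\theta-1},\qquad Z_v=\frac1{D\lambda}\sum_{u\in\mathrm{ch}(v)}Z_u.\tag{3}$$

Let $\mathcal Z$ be the $\sigma$-field generated by all the $Z_v$ when $\theta>1$, and the trivial $\sigma$-field when $\theta\le1$. Define the census risk and the Bayes risk by

$$R_{\rm cen}=\mathbb E\big\|y_o-\mathbb E[y_o\mid\mathcal Z]\big\|^2,\qquad R_{\rm Bayes}=\lim_{L\to\infty}\mathbb E\big\|y_o-\mathbb E[y_o\mid\tau_{V_L}]\big\|^2.$$

The last sequence is nondecreasing by the Markov property.

## 4 Methods

### 4.1 A Long-Range Node Classification Task

Cut the tree at depth $L$, so that it has $N=D^L$ leaves. Fix $a\ge3$, and take a vocabulary $[d]$ with $N^3\le d\le N^a$ and $q\mid d$. An unknown dictionary $\sigma:[d]\to[q]$ is drawn uniformly among maps that give each class $d/q$ words.

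Each leaf $u$ independently draws a uniform word $x_u$ from $\sigma^{-1}(\tau_u)$ and has the one-hot feature $e_{x_u}$. Other nodes have zero features. The training graph is the undirected disjoint union of $n$ independent trees sharing the dictionary $\sigma$, and its roots are labelled by $y_o$. The NNGP and the DKM both have $L$ layers.

The risk of a predictor $f$ is $R(f)=\mathbb E[\|y_o-f(x)\|^2\mid\sigma]$ on a fresh tree. Its empirical risk is $\hat R(f)$. The zero predictor has risk $1$, and no predictor has limiting risk below $R_{\rm Bayes}$.

### 4.2 Fixed Kernels

A *bounded fixed kernel* is $\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ maps $[d]^N$ into the unit ball of a Hilbert space. The map may depend on $q,D,h,L,d$, but not on $\sigma$ or the training data. After normalization, this includes graph NNGPs and neural tangent kernels of any depth and activation.

With output scale $\alpha$, the posterior mean is $\hat f=\hat W\Phi$, where $\hat W$ minimizes

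$$n\hat R(W\Phi)+\alpha^{-1}\|W\|^2.$$

Thus the ridge is $1/\alpha$, and $\alpha=\infty$ denotes the ridgeless limit. Norms of operators are Hilbert–Schmidt norms throughout. Constants $c,C>0$ may depend on $q,D,h,a$.

## 5 Analysis of Representation Learning on Markov Trees

**Theorem 1.** *Consider the task of Section 4.1 as $L\to\infty$. Expectations are over the dictionary and the training graph.*

*(i) Fix $b>0$. For any bounded fixed kernels, if $n,\alpha\le N^b$, then*
$$\liminf\mathbb E R(\hat f)\ge R_{\rm cen}.$$
*For the graph convolutional NNGP, this holds with $n\le N^b$ and any $\alpha\in(0,\infty]$. In both cases $\alpha$ may be chosen from the data. If $\theta<1$, both statements remain true with $\exp(N^c)$ in place of $N^b$.*

*(ii) For every $\varepsilon>0$ there is $b$ such that, with $n\ge N^b$ and a suitable deterministic $\alpha$, the graph convolutional NNGP satisfies*
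$$\limsup\mathbb E R(\hat f)\le R_{\rm cen}+\varepsilon.$$

*(iii) Fix $\nu\in(0,\infty)$ and $\varepsilon\in(0,1)$. With $n\ge N^{C\log(2/\varepsilon)}$ and a suitable deterministic $\alpha$, every fitted DKM satisfies*
$$\limsup\mathbb E R(\hat f)\le R_{\rm Bayes}+\varepsilon.$$

At polynomial sample sizes, the gain from representation learning is therefore exactly

$$\Delta=R_{\rm cen}-R_{\rm Bayes}.$$

The lower bound passes through polynomials. A function of the leaf classes has *degree at most $k$* if it is a sum of functions that each involve at most $k$ leaves. Let $R_k(L)$ be the least mean squared error with which such a function predicts $y_o$. Two trees rarely share many words, and Appendix B uses this to reduce fixed kernels to low degree. The next result, proved in Appendix C, completes the argument.

**Proposition 2.** *For every fixed $k$ and every $\theta$, including $\theta=1$, we have $\liminf_{L\to\infty}R_k(L)\ge R_{\rm cen}$.*

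For (ii), we show that the NNGP represents polynomials of subtree censuses at polynomial cost (Appendix D). For (iii), we choose a scaling in which the KL terms of (1) control a Hilbert–Schmidt penalty on each layer. Under that penalty, belief propagation costs a constant per layer (Appendix E).

## 6 Homophily and the Gain from Representation Learning

The condition $\theta\le1$ is equivalent to $h_-\le h\le h_+$, where

$$h_\pm=\frac1q\pm\frac{q-1}{q\sqrt D}.$$

Combining Theorem 1 with known results on belief propagation gives the following. The proof is in Appendix F, and $C_1$ is an absolute constant.

**Corollary 3.**

*(a) If $h\in[h_-,h_+]$, then $R_{\rm cen}=1$. Otherwise $R_{\rm cen}\le(1-\lambda^2)/(\theta-\lambda^2)<1$.*

*(b) If $q=2$, or if $\theta>1+C_1\max(\lambda,1/q)\log q$, then $\Delta=0$.*

*(c) If $q\ge5$, then $\Delta>0$ on an interval of $h$ ending at $h_+$.*

*(d) Suppose $600\,q\log q\le D\le(q-1)^2$. Then*

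$$\Delta\ge1-\frac4{q^2}\quad\text{if }h\le h_+\text{ and }|qh-1|\ge\tfrac12,$$

$$\Delta=0\quad\text{if }h\ge\Big(1+\frac{C_1\log q}{\sqrt D}\Big)h_+.$$

In (d), the relative width of the transition is $O(\sqrt{\log q/q})$. Some neighbourhood of $h=1/q$ must be excluded, because at that value the leaves are independent of the root.

The corollary suggests ordering datasets by $\theta$ rather than by $h$. As an informal check, we computed $\theta$ from the dataset statistics of Anson et al. (2025), using mean degree for $D$ and treating classes as balanced. Five datasets have $\theta<1$: Roman Empire, Chameleon, Squirrel, Penn94 and Amazon Ratings. Their reported DKM gains over the sparse NNGP are 2.8 to 18.2 percentage points. The other nine gain 0 to 4.2 points. BlogCatalog has only $h=0.40$, but $\theta\approx5$, and it gains 0.1 points.

These two-layer experiments lie outside our assumptions. In particular, Penn94 has two classes, so our limiting result does not explain its gain.

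## 7 Limitations

The task is purely long-range, and the trees are regular and disjoint. We do not treat graphs with informative features at every node. Some lower bound on $d$ is necessary for a statement about all kernels: when $d=q$, belief propagation on the raw words is itself a fixed feature map.

Our lower bounds concern squared error, not the accuracy of thresholded predictions. Theorem 1(iii) concerns near-global optimization of the full-rank objective with a tuned output scale. It gives no guarantee for gradient ascent or for small inducing sets. The sample exponents in (ii) and (iii) depend on $\varepsilon$.

## 8 Conclusion and Discussion

On this task, the graph convolutional NNGP is an optimal fixed kernel at polynomial sample sizes. Its failure for $h\in[h_-,h_+]$ therefore cannot be repaired by choosing another fixed architecture. Making $\nu$ finite recovers all the information in the leaves. It remains open whether gradient-based training finds such a solution, and what replaces $\Delta$ when every node has informative features.

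## Appendix A. Feature Form of the Graph Convolutional DKM

For a Hilbert space with isonormal Gaussian process $\xi$, put $\psi(p)=\sqrt2\max(\xi(p),0)$. This is an element of a new Hilbert space, the $L^2$ space of $\xi$. If some vectors have Gram matrix $G$, their images under $\psi$ have Gram matrix $K(G)$ (Cho and Saul, 2009). The map $\psi$ is positively homogeneous and preserves norms. It is $1$-Lipschitz because $\kappa(\rho)\ge\rho$.

Expanding $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$ gives $\kappa(\rho)=\sum_m\kappa_m\rho^m$. Here all $\kappa_m\ge0$, $\kappa_1=1/2$, and $\kappa_m\ge1/(\pi m^3)$ for even $m\ge2$. Hence $\psi(p)$ has the same inner products as $\bigoplus_m\sqrt{\kappa_m}\,\|p\|^{1-m}p^{\otimes m}$. So for $m=1$ or even $m\ge2$, and any $w_1,\dots,w_m$, there is $w$ with

$$\langle w,\psi(p)\rangle=\|p\|^{1-m}\prod_{i}\langle w_i,p\rangle\quad(p\neq0),\qquad\|w\|\le\kappa_m^{-1/2}\prod_i\|w_i\|.\tag{4}$$

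Given operators $S=(S_1,\dots,S_L)$, set $\phi_0(u)=\psi(e_{x_u})$ at the leaves. At a node $v$ of height $\ell$, set

$$p_\ell(v)=\frac1D\sum_{u\in\mathrm{ch}(v)}\phi_{\ell-1}(u),\qquad\phi_\ell(v)=\psi(S_\ell p_\ell(v)),\qquad\Phi_S(x)=\phi_L(o).$$

Call $S$ *admissible* if each $S_\ell$ is positive definite and $S_\ell-I$ has finite rank. Let $\Lambda(S_\ell)=\sum_t(t^2-1-2\log t)$, summed over the eigenvalues of $S_\ell$.

**Lemma 4.** *The following hold up to a deterministic factor in the output kernel, which we absorb into $\alpha$.*

*(a) Gram matrices with finite objective come from an admissible $S$ with $2\mathrm{KL}_\ell=\Lambda(S_\ell)$. Their output kernel on training and test roots is $\langle\Phi_S(x),\Phi_S(x')\rangle$. The NNGP is $S=I$.*

*(b) Every admissible $S$ gives Gram matrices with $2\mathrm{KL}_\ell\le\Lambda(S_\ell)$ and this output kernel on the training roots.*

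*Proof.* First run the recursion at all nodes, aggregating with $\hat A$. Inductively, the prior covariance at layer $\ell$ is the Gram matrix of the vectors $p_\ell(v)$. Let $U$ be their span over the training nodes.

If $\mathrm{KL}_\ell<\infty$, then $G^\ell$ has the same null space as this Gram matrix. So $G^\ell_{uv}=\langle p_\ell(u),S_\ell^2p_\ell(v)\rangle$ for a unique positive definite $S_\ell$ on $U$. Extend $S_\ell$ by the identity on $U^\perp$. The Gaussian KL formula gives $2\mathrm{KL}_\ell=\Lambda(S_\ell)$. Splitting test vectors along $U\oplus U^\perp$ gives exactly (2).

For (b), let $g(t)=t-1-\log t$. Then $2\mathrm{KL}_\ell$ is the trace of $g$ applied to the compression of $S_\ell^2$ to $U$. Since $g$ is convex and nonnegative, Jensen's inequality in an eigenbasis of the compression bounds this by $\operatorname{Tr}g(S_\ell^2)=\Lambda(S_\ell)$.

Finally, after $\ell$ layers all nodes of height greater than $\ell$ still have zero features. At layer $\ell$, a node of height $\ell$ therefore receives input only from its children, with a common weight depending only on the level. By homogeneity, replacing these weights by $1/D$ and rescaling the inputs only rescales the root output. ∎

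We also use a standard bound. Let $\zeta_i$ be independent uniform signs. Suppose a class of predictors is bounded by $B\ge1$ and satisfies $\mathbb E\sup_f|\sum_{i\le n}\zeta_if_j(x_i)|\le B'\sqrt n$ for each coordinate $j$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathbb E\sup_f|R(f)-\hat R(f)|\le CBB'/\sqrt n.\tag{5}$$

## Appendix B. Lower Bound for Fixed Kernels

Take $L$ large enough that $d\ge(4q)^{12}$. Since $d\ge N^3$, this gives $4qN^2/d\le d^{-1/4}$. For $x,x'\in[d]^N$, let $J(x,x')$ be $2N$ minus the number of distinct words in $(x,x')$.

**Lemma 5.** *For every bounded fixed feature map $\Phi$ and every $k\ge1$, there is an operator $m_\sigma$ with $\mathbb E\|m_\sigma\|\le d^{\,q-k/16}$ such that, for all $W$,*

$$R(W\Phi)\ge R_k(L)-2\|W\|\,\|m_\sigma\|.$$

*Proof.* Write $\tau\in[q]^N$ for the leaf classes. Let $g(\tau)$ be the orthogonal projection of $y_o$ onto functions of degree at most $k$, and put

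$$\omega(\tau)=\mathbb P(\tau)\big(\mathbb E[y_o\mid\tau]-g(\tau)\big).$$

Then $\sum_\tau\|\omega(\tau)\|\le(\mathbb E\|y_o-g\|^2)^{1/2}\le1$. By orthogonality, $\omega$ sums to zero whenever at most $k$ coordinates are fixed and the rest are summed out.

Given $\sigma$, the input $x$ has probability $(q/d)^N\mathbb P(\tau=\sigma(x))$. Define

$$m_\sigma=(q/d)^N\sum_x\omega(\sigma(x))\otimes\Phi(x).$$

For $f=W\Phi$, expanding around $g$ gives

$$R(f)\ge R_k(L)-2\,\mathbb E[\langle y_o-g,f\rangle\mid\sigma]=R_k(L)-2\langle W,m_\sigma\rangle.$$

To bound $m_\sigma$, first give $\sigma$ independent uniform values and keep the same formula. For independent uniform $x,x'$,

$$\mathbb E\|m_\sigma\|^2\le q^{2N}\,\mathbb E_{x,x'}\big|\mathbb E_\sigma\langle\omega(\sigma(x)),\omega(\sigma(x'))\rangle\big|.$$

At most $2J$ positions carry a repeated word. If $2J\le k$, averaging over the classes of the unrepeated words of $x$ makes the inner expectation zero. In every case its absolute value is at most $q^{J-2N}$, since each possible pair $(\sigma(x),\sigma(x'))$ has that probability.

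A union bound over the positions that repeat an earlier word gives $\mathbb P(J\ge j)\le(4N^2/d)^j$. Hence

$$\mathbb E\|m_\sigma\|^2\le\sum_{j>k/2}(4qN^2/d)^j\le2d^{-k/8}.$$

The balanced class counts are the most likely of at most $(d+1)^q$ possibilities. Conditioning on balance therefore gives $\mathbb E\|m_\sigma\|^2\le2(d+1)^qd^{-k/8}\le d^{\,2q-k/8}$. ∎

**Lemma 6.** *If $n\le\exp(N^{1/5})$, then with probability $1-o(1)$ the Gram matrix of $\Phi_I$ on the training roots has smallest eigenvalue at least $(nN)^{-C}$.*

*Proof.* Given the classes and the earlier words in a pair of trees, each word is a repeat with probability at most $2qN/d$. So $\mathbb P(J\ge j)\le(4qN^2/d)^j\le d^{-j/4}$. With probability $1-o(1)$, all training pairs therefore have $J\le N^{1/4}$.

Let $H$ be the Gram matrix of the word-count vectors of the training trees. Its diagonal entries are at least $N$. A word appearing $i\ge1$ times in one tree and $j\ge1$ times in another contributes $ij\le(i+j-1)^2$ to their inner product, and $i+j-1$ to $J$. Thus the off-diagonal entries are at most $J^2\le\sqrt N$.

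Let $m$ be the least positive even integer with $N^{m/2}\ge2n$. The entrywise power $H^{\circ m}$ satisfies $H^{\circ m}\succeq I$ by diagonal dominance.

Let $G$ be the Gram matrix of the root vectors $p_L$, so $0<G_{ii}\le1$. Applying $K(G')\succeq G'/2$ at each layer gives $G\succeq2^{-L}N^{-2}H\succeq N^{-3}H$. Keep only the $m$th term in the expansion of $K(G)$. Its diagonal factors $G_{ii}^{(1-m)/2}$ are at least one, so the Schur product theorem gives

$$\lambda_{\min}(K(G))\ge\kappa_m\lambda_{\min}(G^{\circ m})\ge\frac{N^{-3m}}{\pi m^3}.$$

Since $N^{m/2}\le2nN$, this is at least $(nN)^{-C}$. ∎

*Proof of Theorem 1(i).* Comparing with $W=0$ gives $\|\hat W\|^2\le\alpha n$. For the NNGP, on the event of Lemma 6, we also have $\|\hat W\|^2\le n/\lambda_{\min}\le n(nN)^C$ simultaneously for all $\alpha$.

So in each case $\|\hat W\|\le B$ with probability $1-o(1)$, where $B$ is deterministic and polynomial in $N$. Since risk is nonnegative, Lemma 5 gives

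$$\mathbb ER(\hat f)\ge(1-o(1))R_k(L)-2Bd^{\,q-k/16}.\tag{6}$$

The last term tends to zero for a large fixed $k$, and Proposition 2 applies.

For $\theta<1$ we use Huang and Mossel (2025, Theorem 1.5). It gives $c_1>0$ such that every $f$ of degree at most $e^{c_1L}$ satisfies

$$\operatorname{Var}(\mathbb E[f\mid\tau_o])\le e^{-c_1L}\operatorname{Var}f.$$

Applied to the projection $g$, this yields $R_k(L)\ge1-e^{-c_1L}$ for $k=\lfloor e^{c_1L}\rfloor$. Choose $c<\min(c_1/\log D,1/5)$. We may now take $\log B=O(N^c)=o(k)$, so (6) gives $\liminf\mathbb ER(\hat f)\ge1=R_{\rm cen}$. ∎

## Appendix C. Limits of Bounded-Degree Polynomials

Work in the scalar $L^2$ space of the infinite tree. We prove the following by induction on $k$.

**Claim.** *Suppose that $f_L$ has degree at most $k$ in $\tau_{V_L}$ and converges weakly to $f$ along a sequence $L\to\infty$. Then $f$ is $\mathcal Z$-measurable.*

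Proposition 2 follows from the claim. The optimal degree-$k$ predictors are bounded in $L^2$, so every subsequence has a weakly convergent subsequence. Squared error is weakly lower semicontinuous.

The claim is trivial for $k=0$, so assume it for $k-1$. Let $\Pi_L$ project onto functions of degree at most $k-1$ in $\tau_{V_L}$. Then

$$\|\Pi_Lg\|\to0\quad\text{whenever }\mathbb E[g\mid\mathcal Z]=0,\tag{7}$$

because $\|\Pi_Lg\|^2=\langle\Pi_Lg,g\rangle$ and every weak limit point of $\Pi_Lg$ is $\mathcal Z$-measurable.

### C.1 The Limit Is Additive Modulo the Census

Fix $r\ge1$. For $v\in V_r$, let $\mathcal Z_v$ be the copy of $\mathcal Z$ in the subtree rooted at $v$. By (3), these fields together generate $\mathcal Z$.

Since $\mu>0$, the joint law of the subtrees has density bounded above and below with respect to the product of their marginal laws. The bounds depend only on $r$ and the model. Weak convergence is therefore the same under both laws.

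Under the product law, take the Hoeffding decomposition $f_L=\sum_{U\subseteq V_r}f_{L,U}$. A monomial of degree at most $k$ that meets at least two subtrees has degree at most $k-1$ in each. So for $|U|\ge2$, the component $f_{L,U}$ lies in the tensor product of the degree-$(k-1)$ spaces of the subtrees in $U$.

Consider a simple tensor $\bigotimes_{v\in U}g_v$ with some factor orthogonal to $L^2(\mathcal Z_v)$. By (7), its inner product with $f_{L,U}$ tends to zero. Such tensors span a dense subspace of the orthogonal complement of $\bigotimes_{v\in U}L^2(\mathcal Z_v)$. Hence the weak limit of $f_{L,U}$ is $\mathcal Z$-measurable.

For every $r$, we thus have

$$f=z_r+\sum_{v\in V_r}f_v,\tag{8}$$

where $z_r\in L^2(\mathcal Z)$ and each $f_v\in L^2$ depends only on the subtree at $v$. Absorbing conditional means into $z_r$, we may assume $\mathbb E[f_v\mid\mathcal Z_v]=0$.

In particular $f_v$ has mean zero. So $\mathbb E[f_v\mid\tau_v]=\langle\beta_v,y_v\rangle$ for some $\beta_v\perp\mathbf 1$, and

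$$\frac{\|\beta_v\|^2}{q-1}=\mathbb E\langle\beta_v,y_v\rangle^2\le\|f_v\|^2.\tag{9}$$

Let $\mathcal F_r$ be generated by the classes at depths up to $r$.

### C.2 At and Below the Threshold

If $\theta\le1$, then $z_r$ is constant and

$$F_r:=\mathbb E[f\mid\mathcal F_r]-\mathbb Ef=\sum_{v\in V_r}\langle\beta_v,y_v\rangle.$$

This representation is unique, since all class configurations have positive probability. The martingale property therefore gives $\beta_v=\lambda\sum_{u\in\mathrm{ch}(v)}\beta_u$.

Put $B_r=\sum_{v\in V_r}\|\beta_v\|^2$. Cauchy–Schwarz gives $B_r\le\theta B_{r+1}\le B_{r+1}$. Conditional independence of the children gives

$$\mathbb E(F_{r+1}-F_r)^2=\frac{1-\lambda^2}{q-1}B_{r+1}.$$

The left side is summable in $r$, and $|\lambda|<1$. So the nonnegative, nondecreasing sequence $B_r$ is summable, and hence zero. Thus every $F_r$ vanishes and $f$ is constant.

### C.3 Above the Threshold

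Let $\theta>1$. Given $\mathcal F_{r-1}$ and $\mathcal Z$, the subtrees rooted in $V_r$ are independent. The conditional law of the subtree at $v$ depends only on $\mathcal Z_v$ and the class of its parent $v^-$.

Given $\tau_{v^-}=i$, that subtree has density $qM_{i,\tau_v}\ge q\mu$ with respect to its marginal law. Any predictor of $f_v$ based on $\mathcal Z_v$ and $\tau_{v^-}$ therefore has mean squared error at least $q\mu\|f_v\|^2$. By (8),

$$\|f\|^2\ge\mathbb E\operatorname{Var}(f\mid\mathcal F_{r-1},\mathcal Z)=\sum_{v\in V_r}\mathbb E\operatorname{Var}(f_v\mid\tau_{v^-},\mathcal Z_v)\ge q\mu\sum_{v\in V_r}\|f_v\|^2.\tag{10}$$

The constant here does not depend on $r$. Now put

$$g_r=\sum_{v\in V_r}\big(f_v-\langle\beta_v,Z_v\rangle\big).$$

By (3), the summands have mean zero given $\mathcal F_r$. They are also conditionally independent, hence orthogonal. So (3), (9) and (10) give $\|g_r\|\le C\|f\|$.

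Since $g_r$ is bounded and orthogonal to $L^2(\mathcal F_r)$, it tends weakly to zero. By (8), $f-g_r$ is $\mathcal Z$-measurable. The subspace $L^2(\mathcal Z)$ is weakly closed, so it contains $f$. This proves the claim. ∎

## Appendix D. The NNGP Approaches the Census Risk

We find $W$ with $\|W\|\le N^{b_0}$ and $R(W\Phi_I)\le R_{\rm cen}+\varepsilon/2+o(1)$, where $b_0$ does not depend on $L$. If $\theta\le1$, take $W=0$. So assume $\theta>1$.

**A polynomial predictor.** Reveal the nodes below $v$ one at a time, in order of depth. A node $j$ levels below $v$ contributes a martingale difference of norm at most $2|D\lambda|^{-j}$ to $Z_v$. The squares of these bounds sum to $4\sum_{j\ge1}\theta^{-j}<\infty$. By Azuma's inequality, the $Z_v^{(\ell)}$ are uniformly sub-Gaussian, and they converge to $Z_v$ in every $L^p$ with $p<\infty$.

The fields generated by $(Z_v)_{v\in V_r}$ increase to $\mathcal Z$. Polynomials are dense in the $L^2$ space of a sub-Gaussian vector. So there are $r$ and an $\mathbb R^q$-valued polynomial $P$ such that $P((Z_v)_{v\in V_r})$ has risk at most $R_{\rm cen}+\varepsilon/2$.

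By convexity, we may average $P$ over the automorphisms of the depth-$r$ tree. Replacing $Z_v$ by $Z_v^{(L-r)}$ changes its risk by $o(1)$.

An invariant polynomial can be written in *nested form*. This means starting from polynomials in a single $Z_v$, and then alternately summing over children and taking polynomials of finitely many such sums. To see this, induct on $r$. The invariants are spanned by the sums

$$\sum_{u_1,\dots,u_D\in\mathrm{ch}(o)\text{ distinct}}\ \prod_{i=1}^Dg_i(u_i),$$

where the $g_i$ are invariants of a subtree. Inclusion–exclusion expresses these as polynomials in the sums $\sum_u\prod_{i\in I}g_i(u)$, for $I\subseteq[D]$.

**Representing the polynomial.** We build the nested form layer by layer, in the manner of Zhang et al. (2016). A linear functional of $\phi_{\ell-1}$, summed over the children of $v$, is a linear functional of $p_\ell(v)$ with $D$ times the norm. By (4) with $m=1$, a linear functional passes through $\psi$ at the cost of a factor $\sqrt2$. So the constant $1$ and the coordinates of $Z_v^{(\ell)}$ are linear functionals of $p_\ell(v)$, with norm at most $\sqrt d(\sqrt2D)^\ell$.

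Let $t_\ell\in(0,1]$ be the value of $\|p_\ell(v)\|$ when all words below $v$ are distinct. It is deterministic. We always have $\|p_\ell(v)\|\ge t_\ell$. Indeed, repeats only increase entries of $G^0$, and $K(G)_{uv}$ is nondecreasing in $G_{uv}$, $G_{uu}$ and $G_{vv}$. The latter holds because $\kappa'\ge0$ and $\kappa(\rho)-\rho\kappa'(\rho)=\sqrt{1-\rho^2}/\pi\ge0$.

Pad each monomial in the nested form with factors $1$ until it has even degree $m\ge2$. By (4), the monomial multiplied by $(t_\ell/\|p_\ell(v)\|)^{m-1}$ is a linear functional of $\phi_\ell(v)$, with norm polynomial in $N$. The nested form has a fixed size. Doing this at each of its levels gives a predictor $W\Phi_I$ with $\|W\|\le N^{b_0}$.

All the inserted factors lie in $(0,1]$. So $W\Phi_I$ is dominated by a fixed polynomial in the absolute values of the censuses, and is bounded in $L^4$. The factors all equal $1$ unless the tree repeats a word, which has probability at most $qN^2/d\to0$. Hence $W\Phi_I-P((Z_v^{(L-r)})_{v\in V_r})\to0$ in $L^2$.

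*Proof of Theorem 1(ii).* Assume $\varepsilon<1$. Set $\eta=\varepsilon N^{-2b_0}/2$ and $\alpha=1/(\eta n)$. The posterior mean minimizes $\hat R+\eta\|\cdot\|^2$, so $\|\hat W\|^2\le1/\eta$. Apply (5) with $B=B'=\eta^{-1/2}$ and compare with $W$. This gives

$$\mathbb ER(\hat f)\le R_{\rm cen}+\varepsilon+o(1)+\frac C{\eta\sqrt n}.$$

Take $b=4b_0+1$. ∎

## Appendix E. The DKM Approaches the Bayes Risk

Fix $\sigma$. All bounds below are uniform in it. For finite-rank self-adjoint operators $T=(T_1,\dots,T_L)$, write $f_{W,T}=\sqrt d\,W\Phi_T$.

### E.1 Belief Propagation Has Constant Cost per Layer

We use the following result of Bach (2017, Proposition 5). For every smooth $F:\mathbb R^q\to\mathbb R$ and every bounded set $Q$, there is a vector $w$ with $\langle w,\psi(z,1)\rangle=F(z)$ for all $z\in Q$.

**Lemma 7.** *There are $W^*$ and positive semidefinite finite-rank $T^*_\ell$, all of norm at most $C_0=C_0(q,D,h)$, such that $f_{W^*,T^*}(x)=\mathbb E[y_o\mid x,\sigma]$.*

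*Proof.* At height one, put $z_v=\sum_{u\in\mathrm{ch}(v)}\log M_{\cdot,\sigma(x_u)}$. At greater heights, put

$$z_v=\sum_{u\in\mathrm{ch}(v)}F(z_u),\qquad F(z)=\log(M\operatorname{softmax}z),$$

with logarithms taken coordinatewise. By Bayes' rule, $\operatorname{softmax}z_v$ is the posterior of $\tau_v$ given the leaves below $v$. All the messages lie in $Q=[D\log\mu,0]^q$.

We construct operators $B_\ell$ into $\mathbb R^{q+1}$ of bounded norm, with

$$B_\ell p_\ell(v)=d^{-1/2}(z_v,1),$$

and set $T_\ell^*=(B_\ell^TB_\ell)^{1/2}$. Then $\|T_\ell^*\|=\|B_\ell\|$.

For $\ell=1$, a bounded function of the word, divided by $\sqrt d$, is a linear functional of $e_{x_u}$ with bounded norm. Applying (4) with $m=1$ and summing over children gives $B_1$.

Given $B_\ell$, the vectors $T^*_\ell p_\ell(u)$ have the same inner products as $d^{-1/2}(z_u,1)$. By Bach's result and homogeneity, $d^{-1/2}F(z_u)$ and $d^{-1/2}$ are linear in $\phi_\ell(u)$, with norms depending only on $q,D,h$. Summing the first and averaging the second over children gives $B_{\ell+1}$.

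At the root, apply the same result to $\sqrt{q/(q-1)}\,(\operatorname{softmax}z-\mathbf 1/q)$ to obtain $W^*$. ∎

### E.2 A Dimension-Free Complexity Bound

The next lemma adapts the peeling argument of Neyshabur et al. (2015).

**Lemma 8.** *For any inputs $x_1,\dots,x_n$,*
$$\mathbb E_\zeta\sup_{\|T_1\|,\dots,\|T_L\|\le1}\Big\|\sum_i\zeta_i\Phi_T(x_i)\Big\|\le3^L\sqrt n.$$

*Proof.* We prove the bound $3^\ell\sqrt n$ for the features at any fixed node of height $\ell$. At $\ell=0$ it holds because the features are unit vectors.

Let $p_i$ be the vector $p_\ell$ at that node for input $i$. We have $\xi(T_\ell p)=\langle g,p\rangle$ for a Gaussian vector $g$ with $\mathbb E\|g\|^2=\|T_\ell\|^2\le1$. Therefore

$$\Big\|\sum_i\zeta_i\psi(T_\ell p_i)\Big\|^2=2\,\mathbb E_g\Big(\sum_i\zeta_i\langle g,p_i\rangle_+\Big)^2\le2\sup_{\|w\|\le1}\Big(\sum_i\zeta_i\langle w,p_i\rangle_+\Big)^2.$$

Take square roots, the supremum over $T$, and the expectation. Contraction removes the positive part at the cost of a factor $2$, leaving $2\sqrt2\,\mathbb E\sup_T\|\sum_i\zeta_ip_i\|$. Each $p_i$ is an average over children. So induction bounds this by $2\sqrt2\cdot3^{\ell-1}\sqrt n\le3^\ell\sqrt n$. ∎

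### E.3 Proof of Theorem 1(iii)

Set

$$\eta=\frac\varepsilon{3C_0^2L},\qquad s=\frac{\eta n}\nu,\qquad\alpha=\frac d{\eta n\,s^L}.$$

Write an admissible $S$ as $S_\ell=I+\sqrt s\,T_\ell$, and let $\tilde f_{W,T}=\sqrt d\,W\Phi_{T+I/\sqrt s}$. By homogeneity, $s^{-L/2}\Phi_S=\Phi_{T+I/\sqrt s}$.

Let $K_S$ be the Gram matrix of $\Phi_S$ on the training roots. The variational formula for the Gaussian quadratic form gives

$$-\frac{2\mathcal L}n-q\log2\pi=\min_W\big\{\hat R(\tilde f_{W,T})+\eta\|W\|^2\big\}+\frac qn\log\det(I+\alpha K_S)+\frac\eta s\sum_\ell2\mathrm{KL}_\ell.\tag{11}$$

The minimizing $W$ gives the posterior mean.

For $t>0$ we have $t^2-1-2\log t\ge(t-1)^2$. For $t\ge1$ we also have $t^2-1-2\log t\le2(t-1)^2$. By Lemma 4(a), the last term of (11) is at least $\eta\sum_\ell\|\hat T_\ell\|^2$ for a fitted DKM. By Lemma 4(b), it is at most $2\eta\sum_\ell\|T_\ell^*\|^2$ for the choice $T=T^*$.

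Let $\mathcal B$ be the set of $(W,T)$ with $\|W\|^2+\sum_\ell\|T_\ell\|^2\le6/\eta$. It contains $(W^*,T^*)$. On $\mathcal B$, the arithmetic–geometric mean inequality gives

$$(1+\|W\|)\prod_\ell(1+\|T_\ell\|)\le\Gamma:=\Big(2+\frac{36C_0^2}\varepsilon\Big)^{(L+1)/2}\le N^{C\log(2/\varepsilon)}.$$

For large $L$ we have $s\ge1$, and three estimates hold.

1. On $\mathcal B$, both $f_{W,T}$ and $\tilde f_{W,T}$ are bounded by $\sqrt d\,\Gamma$. Changing one layer at a time, and using that $\psi$ is $1$-Lipschitz, shows that they differ by at most $\sqrt d\,\Gamma L/\sqrt s$. Their losses therefore differ by at most $4d\Gamma^2L/\sqrt s$.
2. At $T=T^*$, the log-determinant term of (11) is at most $(q/n)\operatorname{Tr}(\alpha K_S)\le qd\Gamma^2/(\eta n)$.
3. Lemma 8, homogeneity and (5) give $\mathbb E\sup_{\mathcal B}|R(f_{W,T})-\hat R(f_{W,T})|\le Cd\Gamma^23^L/\sqrt n$.

Recall that $d\le N^a$ and $3^L\le N^2$. All three errors are therefore $o(1)$ when $n\ge N^{C\log(2/\varepsilon)}$ with $C$ large enough.

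Let $\hat f=\tilde f_{\hat W,\hat T}$ be the prediction of a fitted DKM, and let $f^*=f_{W^*,T^*}$. The value of (11) for the fitted DKM exceeds that for $T^*$ by at most $2/n$. Drop its nonnegative log-determinant term, and apply estimates 1 and 2 to $(W^*,T^*)$. This gives

$$\hat R(\hat f)+\eta\Big(\|\hat W\|^2+\sum_\ell\|\hat T_\ell\|^2\Big)\le\hat R(f^*)+\varepsilon+o(1),\tag{12}$$

where the $o(1)$ is deterministic.

Since $\|f^*\|\le1$, we have $\hat R(f^*)\le4$. The right side of (12) is thus at most $6$ for large $L$, so $(\hat W,\hat T)\in\mathcal B$. Estimates 1 and 3 now apply to the fitted model, and (12) yields

$$\mathbb ER(\hat f)\le R(f^*)+\varepsilon+o(1)\le R_{\rm Bayes}+\varepsilon+o(1).\qquad∎$$

## Appendix F. Proof of Corollary 3

**(a)** For $\theta\le1$, the field $\mathcal Z$ is trivial. For $\theta>1$, (3) shows that the best multiple of $Z_o$ has risk $1-1/\mathbb E\|Z_o\|^2=(1-\lambda^2)/(\theta-\lambda^2)$.

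**(b)** Gu and Polyanskiy (2023, Theorem 1) prove the following under the stated condition on $\theta$. Observe the classes in $V_r$ independently through any nontrivial channel that is symmetric under class permutations. As $r\to\infty$, the law of the root posterior has the same limit as with noiseless observations. Yu and Polyanskiy (2022, Theorem 4) prove this for $q=2$ and all $\theta$.

When $\theta>1$, the channel $\tau_v\mapsto Z_v$ is symmetric, and it is nontrivial by (3). The minimum squared error is the expectation of a bounded continuous function of the posterior. Hence $R_{\rm cen}=R_{\rm Bayes}$. When $q=2$ and $\theta\le1$, we have $R_{\rm Bayes}=1$ by Bleher et al. (1995).

**(c)** Sly (2011) proves that for $q\ge5$ and every $D\ge2$, the reconstruction threshold in positive $\lambda$ is strictly smaller than $D^{-1/2}$. So $R_{\rm Bayes}<1=R_{\rm cen}$ on an interval ending at $h_+$.

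**(d)** Since $D\le(q-1)^2$, we have $h_-\le0$. Thus $R_{\rm cen}=1$ for all $h\le h_+$.

Suppose $|qh-1|\ge1/2$. Estimate each node by the most frequent estimate among its children if $h>1/q$, and by the least frequent if $h<1/q$. Break ties uniformly. We show by induction from the leaves that the error probability is at most $q^{-2}$.

Suppose the children have error probability $e\le q^{-2}\le1/4$. By symmetry, a child's estimate equals its parent's class with probability

$$\frac1q+\Big(1-\frac{qe}{q-1}\Big)\Big(h-\frac1q\Big).$$

This is at least $5/(4q)$ in the first case and at most $3/(4q)$ in the second. The probability of each other class lies on the opposite side of $1/q$.

Use the cutoff $9D/(8q)$ in the first case and $7D/(8q)$ in the second. By the multiplicative Chernoff bounds, each count falls on the wrong side of the cutoff with probability at most $e^{-D/(192q)}$. The parent's error probability is therefore at most $qe^{-D/(192q)}\le q^{-2}$. A wrong class costs at most $4$ in squared error, so $R_{\rm Bayes}\le4/q^2$.

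Finally, put $\gamma=C_1\log q/\sqrt D$. If $h\ge(1+\gamma)h_+$, then

$$\sqrt\theta=\frac{h-1/q}{h_+-1/q}\ge1+\gamma.$$

Hence $\theta>1+\gamma\sqrt\theta=1+C_1\lambda\log q$. Also $\lambda>D^{-1/2}>1/q$. So (b) gives $\Delta=0$. ∎
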